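\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Minimum-Attention Covariance Steering:\\ An elementary proof of existence and regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sabbagh, Eldesoukey, Abdelgalil, and Georgiou proved that a linear Gauss-Markov process with unconstrained feedback gain and constant noise matrix can be steered between two positive definite covariances with minimal attention, provided that spatial attention has positive weight. They also gave spectral bounds, first-order conditions, and smoothness for the minimizers. We give a short proof of these results, with the same hypotheses and constants. It rests on one fact: the constraints are linear in the covariance and in its product with the gain, so feasible controls can be averaged and perturbed by explicit formulas. Averaging gives existence through the parallelogram law, without weak convergence. Perturbing gives the first-order conditions through linear algebra, without a multiplier theorem. These conditions form a rational differential equation, so minimizers are real analytic.
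\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{control} law that changes quickly, in time or from one state to another, is costly to implement. Brockett \cite{Brockett} called this cost \emph{attention}, and proposed to measure it by the squared derivatives of the law. For the Gauss-Markov process
\[
\mathrm dX_t=A_tX_t\dd t+B\dd W_t,
\]
with gain $A_t$ and covariance $\Sigma_t$, Sabbagh, Eldesoukey, Abdelgalil, and Georgiou \cite{SEAG} average over the state and obtain
\begin{equation}\label{eq:J}
J_\alpha(A,\Sigma):=\int_0^T\!\big(\alpha\,\tr(A_tA_t^\top)+\beta\,\tr(\dot A_t\Sigma_t\dot A_t^\top)\big)\dd t,
\end{equation}
where $\beta:=1-\alpha$ throughout. The two terms are the \emph{spatial} and the \emph{temporal} attention. The main result of \cite{SEAG} is that, for $0<\alpha<1$ and positive definite endpoint covariances, \eqref{eq:J} attains its minimum and the optimal covariances obey explicit spectral bounds. The minimizers are then shown to satisfy first-order conditions and to be smooth.

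The existence proof in \cite{SEAG} combines the Banach--Alaoglu and Rellich--Kondrachov theorems, and establishes weak lower semicontinuity through the Lipschitz continuity of the matrix square root and Weyl's inequalities. The first-order conditions come from the multiplier theorem in Hilbert space, after its differentiability and surjectivity hypotheses have been verified. Smoothness comes from an induction over Sobolev spaces. In related problems, existence is obtained by weak compactness \cite{Shear} or from a general theorem of Cesari \cite{Tracer,Cesari}. We know of no other proof for the problem of \cite{SEAG}.

Our starting point is the substitution $U=A\Sigma$, which is familiar from linear matrix inequalities \cite{BPG} and from minimum-energy covariance steering \cite{CGP}. As noted in \cite{SEAG}, such a substitution is not expected to make \eqref{eq:J} convex. It does make the \emph{constraints} linear, and this turns out to be enough:
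\begin{itemize}
\item[-] \emph{Existence.} Two feasible pairs have a feasible average. The parallelogram law then shows that a uniformly convergent minimizing sequence converges in norm. The only compactness theorem needed is that of Arzel\`a--Ascoli.
\item[-] \emph{First-order conditions.} Every solution of the linearized constraints is tangent to an explicit feasible curve. The multiplier is then found by linear algebra, and there is no surjectivity to check.
\item[-] \emph{Regularity.} With the momentum $\beta\dot A\Sigma$ as a variable, the first-order conditions are an ordinary differential equation with a rational right-hand side.
\end{itemize}

The individual devices are classical. The parallelogram argument is that of the Hilbert projection theorem \cite[Ch.~4]{Rudin}. Attaching a multiplier to the endpoint map is standard in optimal control \cite{Trelat}. So are du Bois-Reymond's lemma and the use of momenta to prove regularity \cite{BGH}. The initial feasible path, and the Gr\"onwall estimate that we use in scalar form, come from \cite{SEAG}. Our contribution is to combine these devices through the linear form of the constraints. No result of \cite{SEAG} is assumed.

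\subsubsection*{Organization of this article}
Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:main} proves Theorems~1, 3, and~4 of \cite{SEAG}. Section~\ref{sec:spatial} treats $\alpha=1$, and Section~\ref{sec:conclusion} concludes.

\section{Notation and preliminaries}\label{sec:notation}
We write $\mathbb S^n$ and $\mathbb S^n_+$ for the symmetric and the positive definite $n\times n$ matrices, $\langle X,Y\rangle:=\tr(XY^\top)$, and $|X|^2:=\langle X,X\rangle$. All functions are defined on $[0,T]$. The spaces $W^{1,1}$ and $H^1$ consist of the absolutely continuous functions with derivative in $L^1$ and $L^2$, respectively. We set $\|F\|_{H^1}^2:=\int_0^T(|F|^2+|\dot F|^2)\dd t$ and
\[
\mathcal H:=H^1([0,T];\mathbb R^{n\times n})\oplus H^1([0,T];\mathbb S^n).
\]

By the Cauchy--Schwarz inequality, $|F_t-F_s|\le|t-s|^{1/2}\|\dot F\|_{L^2}$. Hence bounded subsets of $H^1$ are uniformly bounded and equicontinuous. This has two immediate consequences.
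\begin{itemize}
\item[(a)] By the product rule, $\|FG\|_{H^1}\le\gamma\|F\|_{H^1}\|G\|_{H^1}$ for a constant $\gamma$. If $\Sigma$ ranges over a bounded subset of $H^1$ with $\Sigma_t\ge cI$ for a fixed $c>0$, then $\Sigma^{-1}$ stays bounded in $H^1$, its derivative being $-\Sigma^{-1}\dot\Sigma\Sigma^{-1}$.
\item[(b)] The functional $J_\alpha$ is Lipschitz on bounded subsets of $\mathcal H$, since its two terms come from a bounded bilinear form and a bounded trilinear form.
\end{itemize}
We also use that a linear differential equation with integrable coefficients and forcing has a unique absolutely continuous solution with a given value at a given time.

\section{Problem formulation}\label{sec:problem}
Let $Q:=BB^\top$. The covariance of $X_t$ evolves by
\begin{equation}\label{eq:lyap}
\dot\Sigma=A\Sigma+\Sigma A^\top+Q.
\end{equation}

\begin{problem}[\cite{SEAG}]\label{prob}
Fix $T>0$, $\alpha\in(0,1)$, $B\in\mathbb R^{n\times m}$, and $\Sigma_\init,\Sigma_\fin\in\mathbb S^n_+$. Call $(A,\Sigma)\in\mathcal H$ \emph{feasible} if it satisfies \eqref{eq:lyap} with $\Sigma_0=\Sigma_\init$ and $\Sigma_T=\Sigma_\fin$. Minimize $J_\alpha$ over the feasible pairs.
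\end{problem}

We denote the infimum by $J_\alpha^\star$. In terms of $U:=A\Sigma$, the constraints read
\begin{equation}\label{eq:lin}
\dot\Sigma=U+U^\top+Q,\quad \Sigma_0=\Sigma_\init,\quad \Sigma_T=\Sigma_\fin,
\end{equation}
and they define an affine subspace of $\mathcal H$. Conversely, by (a), every solution $(U,\Sigma)\in\mathcal H$ of \eqref{eq:lin} with $\Sigma_t>0$ for all $t$ gives a feasible pair $(U\Sigma^{-1},\Sigma)$.

\section{Main results}\label{sec:main}
We use \eqref{eq:lin} first to average two feasible pairs, and then to perturb an optimal one.

\subsection{Existence of a minimizer and uniform bounds}

\begin{thm}\label{thm:exist}
Problem~\ref{prob} has a minimizer. Every minimizer $(A^\star,\Sigma^\star)$ satisfies $cI\le\Sigma_t^\star\le CI$ on $[0,T]$, where
\begin{align*}
c&:=e^{-2\sqrt{TJ_\alpha^\star/\alpha}}\,\lambda_{\min}(\Sigma_\init),\\
C&:=e^{2\sqrt{TJ_\alpha^\star/\alpha}}\big(\lambda_{\max}(\Sigma_\init)+T\lambda_{\max}(BB^\top)\big).
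\end{align*}
\end{thm}

\begin{proof}
\emph{Step 1: Bounds.} Let $(A,\Sigma)$ be any feasible pair. Fix $t$ and a unit vector $v$, and solve $\dot y=-A^\top y$ with $y_t=v$. The solution never vanishes. By \eqref{eq:lyap}, the derivative of $y^\top\Sigma y$ is $y^\top Qy$, so
\begin{equation}\label{eq:y}
v^\top\Sigma_tv=y_0^\top\Sigma_\init\,y_0+\int_0^ty_s^\top Qy_s\dd s>0.
\end{equation}
Thus the temporal term of \eqref{eq:J} is nonnegative. Since $|\frac{\mathrm d}{\mathrm ds}\log|y_s||\le|A_s|$, we get
\[
\big|\log|y_s|\big|\le\int_0^T|A|\dd t\le\sqrt{TJ_\alpha(A,\Sigma)/\alpha}.
\]
Inserting this in \eqref{eq:y} gives the stated bounds for $\Sigma$, with $J_\alpha(A,\Sigma)$ in place of $J_\alpha^\star$. This proves the second assertion.

\smallskip\noindent
\emph{Step 2: A minimizing sequence.} The straight line $\Sigma$ from $\Sigma_\init$ to $\Sigma_\fin$, with $U=\frac12(\dot\Sigma-Q)$, solves \eqref{eq:lin}. Hence $0\le J_\alpha^\star<\infty$. Take feasible pairs $(A^k,\Sigma^k)$ whose costs tend to $J_\alpha^\star$. By Step~1, $c_1I\le\Sigma^k\le C_1I$ with $c_1,C_1>0$ independent of $k$. With $\kappa:=\min(\alpha,\beta c_1)$,
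\begin{equation}\label{eq:coercive}
J_\alpha(F,\Sigma)\ge\kappa\|F\|_{H^1}^2\quad\text{whenever }\Sigma\ge c_1I.
\end{equation}
So $A^k$ is bounded in $H^1$, and by \eqref{eq:lyap} so is $\Sigma^k$. By the Arzel\`a--Ascoli theorem, we may assume that both converge uniformly. Then $\dot\Sigma^k$ converges uniformly too, by \eqref{eq:lyap}, and thus $\Sigma^k$ converges in $H^1$.

\smallskip\noindent
\emph{Step 3: Averaging.} Let $\bar A:=\frac12(A^k+A^l)$ and $\bar\Sigma:=\frac12(\Sigma^k+\Sigma^l)\ge c_1I$. The average of the $k$th and $l$th solutions of \eqref{eq:lin} is the solution $(U,\bar\Sigma)$ with
\begin{align*}
U&=\tfrac12(A^k\Sigma^k+A^l\Sigma^l)\\
&=\bar A\bar\Sigma+\tfrac14(A^k-A^l)(\Sigma^k-\Sigma^l).
\end{align*}
Hence $(\bar A+R,\bar\Sigma)$ is feasible, where
\[
R:=\tfrac14(A^k-A^l)(\Sigma^k-\Sigma^l)\bar\Sigma^{-1}.
\]
As $k,l\to\infty$, the middle factor tends to $0$ in $H^1$ and the other two stay bounded. So $R\to0$ in $H^1$ by (a), and $J_\alpha(\bar A,\bar\Sigma)\ge J_\alpha^\star-o(1)$ by (b). Also by (b), $J_\alpha(A^k,\bar\Sigma)$ and $J_\alpha(A^l,\bar\Sigma)$ tend to $J_\alpha^\star$. Now \eqref{eq:coercive} and the parallelogram law for the quadratic form $J_\alpha(\cdot,\bar\Sigma)$ give
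\begin{align*}
&\kappa\|A^k-A^l\|_{H^1}^2\le J_\alpha(A^k-A^l,\bar\Sigma)\\
&\quad=2J_\alpha(A^k,\bar\Sigma)+2J_\alpha(A^l,\bar\Sigma)-4J_\alpha(\bar A,\bar\Sigma)\le o(1).
\end{align*}
Thus $(A^k,\Sigma^k)$ converges in the norm of $\mathcal H$. The cost and the constraints are continuous in this norm, so the limit is a minimizer.
\end{proof}

The next two remarks are not used in the sequel.

\begin{remark}[A variant]
Weak compactness can replace both the Arzel\`a--Ascoli theorem and Step~3, by Tonelli's tangent-plane argument \cite[Sec.~8.2]{Evans}. Pass to a subsequence with $(A^k,\Sigma^k)\rightharpoonup(A,\Sigma)$ in $\mathcal H$. Point evaluations are continuous, so $\Sigma^k\to\Sigma$ pointwise and boundedly. By dominated convergence, $Z\Sigma^k\to Z\Sigma$ in $L^2$ for each $Z\in L^2$. Therefore $F^k\rightharpoonup F$ in $L^2$ implies $F^k\Sigma^k\rightharpoonup F\Sigma$. The choice $F^k=A^k$ shows that $(A,\Sigma)$ is feasible. The choice $F^k=2\dot A^k-\dot A$ shows that
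\begin{align*}
0&\le J_\alpha(A^k-A,\Sigma^k)\\
&=J_\alpha(A^k,\Sigma^k)-\alpha\langle2A^k-A,A\rangle_{L^2}\\
&\quad-\beta\langle(2\dot A^k-\dot A)\Sigma^k,\dot A\rangle_{L^2}\ \longrightarrow\ J_\alpha^\star-J_\alpha(A,\Sigma).
\end{align*}
\end{remark}

\begin{remark}[A subsequence is needed]
Minimizers need not be unique, for a reason of symmetry like the one noted in \cite[Remark~5]{Shear}. Take $B=0$, $T=1$, $\Sigma_\init=\mathrm{diag}(\lambda,1)$, and $\Sigma_\fin=\mathrm{diag}(1,\lambda)$, with $\lambda>e^\pi$. A unique minimizer would be fixed under conjugation by $\mathrm{diag}(1,-1)$, and hence diagonal. Then $|\int_0^1A_{ii}\dd t|=\frac12\log\lambda$ for $i=1,2$, so its cost would be at least $\alpha(\log\lambda)^2/2$. But a quarter turn at constant speed is feasible and costs only $\alpha\pi^2/2$.
\end{remark}

\subsection{First-order necessary conditions}

\begin{thm}\label{thm:fonc}
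Let $(A,\Sigma)$ be a minimizer of Problem~\ref{prob}. Then $\dot A\Sigma\in W^{1,1}$, and there are unique $\Lambda\in W^{1,1}([0,T];\mathbb S^n)$ and $M_0,M_T\in\mathbb S^n$ such that, in addition to \eqref{eq:lyap},
\begin{subequations}\label{eq:fonc}
\begin{align}
-\dot\Lambda&=\Lambda A+A^\top\Lambda-\beta\dot A^\top\dot A\quad\text{a.e.},\label{eq:adj}\\
\Lambda\Sigma&=\alpha A-\beta\tfrac{\mathrm d}{\mathrm dt}(\dot A\Sigma)\quad\text{a.e.},\label{eq:stat}\\
\dot A_0&=\dot A_T=0,\label{eq:bc}\\
\Lambda_0&=M_0,\qquad\Lambda_T=-M_T.\label{eq:trans}
\end{align}
\end{subequations}
\end{thm}

\begin{proof}
\emph{Step 1: Perturbing.} For $H\in H^1([0,T];\mathbb R^{n\times n})$, let $K\in H^1([0,T];\mathbb S^n)$ solve
\begin{equation}\label{eq:K}
\dot K=AK+KA^\top+H\Sigma+\Sigma H^\top,\qquad K_0=0.
\end{equation}
The cost $J_\alpha(A+\eps H,\Sigma+\eps K)$ is a polynomial in $\eps$, whose linear coefficient is
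\[
\ell(H):=\int_0^T\!\big(2\alpha\langle A,H\rangle+2\beta\langle\dot A\Sigma,\dot H\rangle+\beta\langle\dot A^\top\dot A,K\rangle\big)\dd t.
\]
Suppose that $K_T=0$. Then $(U,\Sigma+\eps K)$ solves \eqref{eq:lin} for
\begin{align*}
U&=A\Sigma+\eps(AK+H\Sigma)\\
&=(A+\eps H)(\Sigma+\eps K)-\eps^2HK.
\end{align*}
For small $|\eps|$ we have $\Sigma+\eps K\ge\frac c2I$, so the pair
\[
\big(A+\eps H-\eps^2HK(\Sigma+\eps K)^{-1},\ \Sigma+\eps K\big)
\]
is feasible. By (a) and (b), its cost is $J_\alpha^\star+\eps\ell(H)+O(\eps^2)$. Hence $\ell(H)=0$.

\smallskip\noindent
\emph{Step 2: The multiplier.} We have shown that the linear functional $\ell$ vanishes on the kernel of the linear map $H\mapsto K_T\in\mathbb S^n$. It therefore factors through this map: there is $N\in\mathbb S^n$ with $\ell(H)=\langle N,K_T\rangle$ for all $H$. Define $\Lambda$ as the solution of the linear equation \eqref{eq:adj} with $\Lambda_T=N$, and define $M_0,M_T$ by \eqref{eq:trans}. From \eqref{eq:adj} and \eqref{eq:K},
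\[
\tfrac{\mathrm d}{\mathrm dt}\langle\Lambda,K\rangle=\beta\langle\dot A^\top\dot A,K\rangle+2\langle\Lambda\Sigma,H\rangle.
\]
The left side integrates to $\langle N,K_T\rangle=\ell(H)$. The terms in $K$ cancel, which leaves
\begin{equation}\label{eq:weak}
\int_0^T\!\big(\langle\alpha A-\Lambda\Sigma,H\rangle+\langle\beta\dot A\Sigma,\dot H\rangle\big)\dd t=0
\end{equation}
for all $H\in H^1$.

Put $P_t:=\int_0^t(\alpha A-\Lambda\Sigma)\dd s$. Taking $H$ constant gives $P_T=0$. Integration by parts then turns \eqref{eq:weak} into $\int_0^T\langle\beta\dot A\Sigma-P,\dot H\rangle\dd t=0$. Since $\dot H\in L^2$ is arbitrary, $\beta\dot A\Sigma=P$ a.e. This proves $\dot A\Sigma\in W^{1,1}$ and \eqref{eq:stat}. It also proves \eqref{eq:bc} for the continuous representative $\beta^{-1}P\Sigma^{-1}$ of $\dot A$. Finally, \eqref{eq:stat} determines $\Lambda$, because $\Sigma$ is invertible.
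\end{proof}

\subsection{Regularity of minimizers}

\begin{thm}\label{thm:reg}
Every minimizer $(A,\Sigma)$ of Problem~\ref{prob}, and its multiplier $\Lambda$, are of class $C^\infty$ on $[0,T]$. In fact, they are real analytic.
\end{thm}

\begin{proof}
With $P=\beta\dot A\Sigma$, the curve $z:=(A,\Sigma,P,\Lambda)$ is absolutely continuous and satisfies, almost everywhere,
\begin{align*}
\dot A&=\beta^{-1}P\Sigma^{-1},\\
\dot\Sigma&=A\Sigma+\Sigma A^\top+Q,\\
\dot P&=\alpha A-\Lambda\Sigma,\\
\dot\Lambda&=-\Lambda A-A^\top\Lambda+\beta^{-1}\Sigma^{-1}P^\top P\Sigma^{-1}.
\end{align*}
Thus $z_t=z_0+\int_0^tf(z_s)\dd s$, where $f$ is rational and has no poles on $\{\Sigma>0\}$. So $z\in C^r$ implies $z\in C^{r+1}$ for each $r\ge0$, and $z$ is smooth. Analyticity is Cauchy's theorem that the solutions of $\dot z=f(z)$ are analytic when $f$ is \cite[Ch.~1]{CL}.
\end{proof}

\section{Spatial attention}\label{sec:spatial}
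For $\alpha=1$ the cost is $J_1=\|A\|_{L^2}^2$, and the gain is only required to lie in $L^2$. The same argument gives Theorems~5--7 of \cite{SEAG}.

\begin{thm}\label{thm:spatial}
Let $\alpha=1$, and replace $\mathcal H$ by $L^2\oplus H^1$ in Problem~\ref{prob}. Then Theorem~\ref{thm:exist} holds. For every minimizer $(A,\Sigma)$ there is $\Lambda\in W^{1,1}([0,T];\mathbb S^n)$ such that
\[
-\dot\Lambda=\Lambda A+A^\top\Lambda,\qquad A=\Lambda\Sigma\qquad\text{a.e.}
\]
The functions $\Sigma$ and $\Lambda$, and the representative $\Lambda\Sigma$ of $A$, are real analytic on $[0,T]$.
\end{thm}

\begin{proof}
Omit the terms that contain $\beta$, and measure gains in $L^2$. Step~1 of the proof of Theorem~\ref{thm:exist} is unchanged. In Step~2, $A^k$ is bounded in $L^2$ and $\Sigma^k$ in $H^1$, so we may assume that $\Sigma^k$ converges uniformly. This gives $R\to0$ in $L^2$ in Step~3, and the parallelogram law shows that $A^k$ converges in $L^2$. By \eqref{eq:lyap}, $\Sigma^k$ converges in $H^1$, and the limit is a minimizer.

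The proof of Theorem~\ref{thm:fonc} now ends with $P=0$, that is, $A=\Lambda\Sigma$. Hence $(\Sigma,\Lambda)$ is an absolutely continuous solution of the polynomial system
\[
\dot\Sigma=\Lambda\Sigma^2+\Sigma^2\Lambda+Q,\qquad\dot\Lambda=-\Lambda^2\Sigma-\Sigma\Lambda^2,
\]
and we conclude as in Theorem~\ref{thm:reg}.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
The attention functional is quadratic in $A$, whereas the constraints are linear in $(A\Sigma,\Sigma)$. A linear operation performed in one set of variables differs from the same operation in the other by a product of two increments. This product is negligible in a first variation, and also along a minimizing sequence once the covariances converge. Existence and optimality can therefore be treated as for the nearest point of an affine subspace, although the problem is not convex. We have not revisited the degenerate case $\alpha=0$ or the comparison with Fisher--Rao geodesics, for which we refer to \cite{SEAG}.

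\end{document}
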